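# A Square-Root Law for Multi-Agent Submodular Maximization over Large Private Policy Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $N$ agents on a graph of diameter $d$ must each select one policy from a private set, so as to maximize a monotone submodular utility. Rezazadeh and Kia showed that $T$ communication rounds give the ratio $1-1/e-O(N^2d/T)$, however large the policy sets are. We study how far a guarantee of this kind can be improved. We allow any protocol in which an agent evaluates the utility only on policies that it owns or has received, and discloses a number of policies bounded independently of the instance. Local computation and all other communication are unlimited.

If $N\ge400(T+d)$, then on some graph of diameter $d$ every such protocol falls short of $1-1/e$ by at least $\frac1{100}\sqrt{d/(T+d)}$. The hard instances have policy sets of size exponential in $T/d$. We also give a maximum consensus algorithm whose shortfall on every graph is $\sqrt{d/T}$ up to logarithmic factors. Consequently, for bounded diameter and up to logarithmic factors, the ratio $1-1/e-\varepsilon$ takes $\min\{\varepsilon^{-2},N\}$ rounds, and the coefficient $N^2$ can be lowered to $\sqrt N$ but no further.

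## 1 Introduction

Sensor placement, coverage and monitoring tasks often require each member of a team to select one policy, such as a location or a trajectory, from a set that only this member knows. When the team utility $f$ has diminishing returns, the task is

$$\max_{\mathcal R\in\mathcal I}f(\mathcal R),\qquad \mathcal I=\{\mathcal R\subset\mathcal P:\ |\mathcal R\cap\mathcal P_i|\le1,\ i=1,\dots,N\},\tag{1}$$

where $f$ is monotone and submodular, and $\mathcal P$ is the disjoint union of the local policy sets $\mathcal P_i$.

The sequential greedy algorithm attains half of the optimum of (1) [1]. The continuous greedy algorithm attains the ratio $1-1/e$ [2, 3], but it is centralized. Robey et al. [4] distributed it through average consensus, with an error of order $1/T$ after $T$ rounds. Rezazadeh and Kia [5] used maximum consensus and sampled gradients. On a graph of diameter $d$ they obtained the ratio

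$$\Big(1-\frac1e\Big)\Big(1-\frac{2N^2d+N^2/2+N}{T}\Big),\tag{2}$$

with a probability that tends to one as the sample sizes grow. They later extended this result to larger budgets and bounded curvature [6]. The ratio (2) does not depend on the number $n=|\mathcal P|$ of policies, and each agent discloses at most $T$ of them. However, (2) is vacuous until $T$ is of order $N^2d$.

The known impossibility results do not say how much of this error is necessary. Those of [7, 8] concern agents that decide once, in sequence. For distributed coverage, Assadi and Khanna [9] bound the number of rounds needed for a constant ratio. Close to $1-1/e$, lower bounds are known in two other models. With $r$ rounds of polynomially many parallel queries, a model introduced in [10], Li, Liu and Vondrák [11] proved an error of $\Omega(\min\{1/r,\log^2n/r^3\})$ for $r$ up to a small power of $n$. In that model, $O(\varepsilon^{-3}\log n\log N)$ rounds suffice for error $\varepsilon$ [12, 13]. For streaming with small memory and polynomially many queries, Hajiaghayi, Mittal and Monemizadeh [14] showed that the optimal error after $r$ passes is $\Theta(1/r)$. Both lower bounds limit the number of queries, and both are compatible with a rate of $1/T$ whose coefficient does not depend on $N$.

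In this paper we show that no such rate exists for (1). Our results concern guarantees that, like (2), hold for policy sets of every size with a bounded number of disclosed policies. Section 4 defines the model.

- If $N\ge400(T+d)$, then on some graph of diameter $d$ every protocol has error at least $\frac1{100}\sqrt{d/(T+d)}$. Hence large teams need $\Omega(d/\varepsilon^2)$ rounds for a small error $\varepsilon$. The exact ratio $1-1/e$ needs $\Omega(N)$ rounds even on the complete graph.
- On every graph, an algorithm that sends the same kind of messages as [5] has error $O(\log(NT)\sqrt{d\log N/T})$ for $T\ge d$. The square root is therefore the correct rate for $d\le T\le N/800$.
- For bounded diameter, the best coefficient of $1/T$ in a guarantee of the form (2) lies between $\Omega(\sqrt N)$ and $O(\sqrt N\log^2N)$. For long horizons this uses a theorem of Ganz Rozenman, Kulik, Schwartz and Singh [15].

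Our hard instances use general submodular utilities and policy sets of size exponential in $T/d$. We claim no lower bound for policy sets of polynomial size or for coverage utilities.

Sections 2 and 3 fix notation and background. Section 5 presents the hard instance, the algorithm and their consequences, and Section 6 evaluates one instance. The proofs are in Appendix A, with auxiliary facts in Appendix B.

## 2 Notation

Vectors are bold, $\mathbf x\cdot\mathbf y$ is the inner product, and inequalities between vectors hold entrywise. The all-ones vector is $\mathbf 1$, and $\mathbf 1_p$ is the unit vector of coordinate $p$. We write $\partial_p$ for the partial derivative in that coordinate and $(s)_+=\max\{s,0\}$. The bracket $[E]$ equals $1$ if the statement $E$ holds and $0$ otherwise. Graphs are connected and undirected, and have $N\ge2$ nodes.

## 3 Submodular Functions

Let $\Delta_f(p|\mathcal S)=f(\mathcal S\cup\{p\})-f(\mathcal S)$. Throughout, $f(\emptyset)=0$ and $f$ is monotone and submodular. That is, $\Delta_f(p|\mathcal S)$ is nonnegative and does not increase as $\mathcal S$ grows.

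For $\mathbf x\in\mathbb R^{\mathcal P}_{\ge0}$, let $\mathcal Q_{\mathbf x}$ contain each policy $p$ independently with probability $1-e^{-x_p}$, and put

$$H(\mathbf x)=\mathbb E[f(\mathcal Q_{\mathbf x})].$$

This is the multilinear extension $F$ of $f$ after a standard change of variables; compare [3, 16]. Unlike $F$, it is defined for arbitrarily large arguments. Its gradient is nonnegative and nonincreasing in $\mathbf x$, so $H$ is concave along nonnegative directions. Lemma B.1 collects the properties that we need.

## 4 Problem Statement

The agents are the nodes of a graph $\mathcal G$, which they all know. An instance consists of finite nonempty sets $\mathcal P_i$ and a utility $f$. We denote the optimal value of (1) by $\mathrm{OPT}$.

A *$T$-round protocol* runs at times $0,1,\dots,T$ under the following rules.

1. An agent *knows* its own policies and those it has received. At each time it may evaluate $f$ on all subsets of the policies that it knows, and on no other sets.
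2. At each time before $T$, an agent may send its neighbors policies that it knows, together with arbitrary data. Messages arrive at the next time. Data alone do not make a policy known.
3. At time $T$, each agent selects at most one of its own policies. The selected set is denoted by $\bar{\mathcal P}$.

Local computation is unlimited, and the agents may share randomness.

An agent *discloses* one of its own policies when it first sends it. We require a finite *budget* $B$ such that no agent discloses more than $B$ policies, whatever values the oracle returns. The budget may depend arbitrarily on $\mathcal G$ and $T$, but not on the instance. Forwarding the policies of others is free. Some such restriction is necessary, since otherwise all agents could learn $\mathcal P$ in $d$ rounds and solve (1) exactly. The algorithm of [5] is a protocol with $B=T$.

A protocol has *ratio* $\alpha$ if $\mathbb E[f(\bar{\mathcal P})]\ge\alpha\,\mathrm{OPT}$ on every instance. Let $\alpha(\mathcal G,T)$ be the supremum of the ratios of $T$-round protocols on $\mathcal G$, over all finite budgets. Our aim is to estimate

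$$\mathrm{gap}(N,d,T)=\max_{\mathcal G}\big(1-1/e-\alpha(\mathcal G,T)\big),$$

where $\mathcal G$ ranges over the graphs with $N$ nodes and diameter $d$.

## 5 A square-root lower bound and a nearly matching algorithm

We first construct the hard instance, which leads to Theorem 5.1. We then design the algorithm, whose guarantee is Theorem 5.2, and finally combine the two.

### 5.1 Design and analysis of the hard instance

The policies are divided into hidden levels that can only be discovered one at a time, as in [10]. The optimum is hidden in the manner of [17]. As in [11], we combine the two features inside an exponential, using convex penalties that vanish near zero. The new ingredient is the quantity being penalized. It conceals the levels from an agent that makes unlimited queries, and it supports a penalty of order $1/\sqrt r$ on $r$ levels.

Fix integers $r\ge1$ and $B\ge0$, and set

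$$M=400r,\qquad \ell=\frac1{8\sqrt r},\qquad \beta=\frac1{100},\qquad \gamma=2\beta\ell,\qquad \Lambda=M^2(B+1).$$

There are $M$ *active* agents, numbered $1,\dots,M$. Every other agent has a single policy, which does not affect $f$. For each active agent, choose a chain

$$\mathcal P_i=\mathcal L_{i,1}\supset\mathcal L_{i,2}\supset\dots\supset\mathcal L_{i,r+1},\qquad |\mathcal L_{i,t}|=\Lambda^{r+1-t}.$$

The *level* of $p\in\mathcal P_i$ is the largest $t$ with $p\in\mathcal L_{i,t}$. Each active agent has exactly one policy of level $r+1$, its *top* policy.

For $\mathcal S\subset\mathcal P$, let $m_{it}$ be the number of level-$t$ policies of agent $i$ in $\mathcal S$. Define

$$a_i=\exp\Big(-\gamma\sum_{t=1}^{r+1}m_{it}\Big),\qquad W_t=\sum_{i=1}^Ma_i\,\frac{1-e^{-\beta m_{it}}}{\beta}\quad(t\le r),\qquad Y=\frac1M\sum_{i=1}^Ma_i\,m_{i,r+1}.$$

We call $W_t$ the *load* of level $t$. Let

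$$\chi(W)=\int_0^W\min\{1,(\beta s-1)_+\}\,ds,\qquad \psi(Y)=-\ln(1-\kappa)-\kappa\quad\text{with }\kappa=(Y-8\gamma)_+.$$

The utility is

$$f(\mathcal S)=1-e^{-U},\qquad U=\frac1M\sum_{i=1}^M\frac{1-a_i}{\gamma}-\frac{\ell}{M}\sum_{t=1}^r\chi(W_t)+\psi(Y).\tag{3}$$

The first term of $U$ ignores the levels. The second penalizes a level that many agents use. The third rewards many top policies used together.

**Lemma 5.1.** *The function (3) is monotone and submodular, and $f(\emptyset)=0$.*

This lemma is the source of the square root. The penalty makes certain policies of different agents complementary, by an amount of order $\ell^2\beta$. The concavity of the outer exponential, which is of order $1/M$, must offset this. It does so when $\ell^2$ is a small multiple of $1/r$.

One agent alone cannot activate either of the last two terms of $U$, which gives the following property.

**Lemma 5.2.** *Let $t\le r$ and let $i$ be active. Suppose that $m_{js}=0$ for all $j\ne i$ and $s\ge t$. Then $f(\mathcal S)$ depends on $m_{it},\dots,m_{i,r+1}$ only through their sum.*

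On the other hand, $M$ agents cannot spread over $r$ levels without paying the penalty.

**Lemma 5.3.** *If $\mathcal S\in\mathcal I$ contains no top policy, then $f(\mathcal S)\le(1-1/e-\ell/10)\,\mathrm{OPT}$.*

**Theorem 5.1 (Lower bound).** *Let $r,k\ge1$ and $0\le T<rk$ be integers. Suppose that $\mathcal G$ contains $400r$ agents at pairwise distance at least $k$. Then, for every $T$-round protocol with budget $B$, there is an instance with at most $\big((400r)^2(B+1)\big)^r$ policies per agent on which*

$$\mathbb E[f(\bar{\mathcal P})]\le\Big(1-\frac1e-\frac1{100\sqrt r}\Big)\mathrm{OPT}.$$

The budget affects the size of the instance but not the error. Taking $k=1$ shows that no protocol on any graph has ratio $1-1/e$ when $T+1\le N/400$.

### 5.2 Design and analysis of the algorithm

Let $T\ge d$. The algorithm has $r=\lfloor T/d\rfloor$ phases. In each phase, every agent adds mass $1/r$ to at most one of its policies. Then $d$ rounds of maximum consensus give all agents the same vector $\mathbf x(t)$. This scheme and the final rounding are those of the variant with extra communication in [5]. We change how the policy is chosen.

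A policy with the largest gradient may lose its value during the phase, because other agents add substitutes for it at the same time. Each agent therefore draws from a distribution in which overlap is penalized at logarithmically many scales. Set

$$K=\lceil\log_2(Nr)\rceil,\quad u_k=\frac{2^k}{r},\quad J=Nr,\quad \theta=\min\Big\{1,\sqrt{\tfrac{1+\ln N}{r}}\Big\},\quad \omega_t=\Big(1-\frac1r\Big)^{r-t}.$$

Fix an agent $i$, whose index we suppress. For $\mathbf y\ge\mathbf 0$ supported on $\mathcal P_i$, define

$$g_t(\mathbf y)=H(\mathbf x(t)+\mathbf y)-H(\mathbf x(t)),\qquad \mathbf w_t=\nabla g_t(\mathbf 0),\qquad R_t(\mathbf y)=\sum_{k=0}^{K-1}\frac{g_t(u_k\mathbf y)}{u_k}.$$

The agent can evaluate these quantities from policies that it knows. The derivative

$$\partial_pR_t(\mathbf y)=\sum_{k=0}^{K-1}\partial_pH(\mathbf x(t)+u_k\mathbf y)\tag{4}$$

lies in $[0,Kw_{t,p}]$ and is nonincreasing in both $\mathbf y$ and $t$.

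The agent keeps a private reference vector $\mathbf z_t$ and a score $\sigma(p)$ for each $p\in\mathcal P_i$. In phase $t$, the overlap of $p$ with $\mathbf y$ and the reward of $p$ are

$$c_t(p,\mathbf y)=\partial_pR_{t-1}(\mathbf z_{t-1})-\partial_pR_{t-1}(\mathbf z_{t-1}+\mathbf y),\qquad \rho_t(p,\mathbf y)=\big(w_{t-1,p}-2c_t(p,\mathbf y)\big)_+.$$

Thus $c_t\ge0$, and $\rho_t(p,\mathbf y)$ is nonincreasing in $\mathbf y$.

> **Algorithm 1** (at agent $i$). Initialize $\mathbf x(0)=\mathbf 0$, $\mathbf z_0=\mathbf 0$ and $\sigma\equiv0$. For $t=1,\dots,r$:
>
> 1. Set $\mathbf y_0=\mathbf 0$. For $j=1,\dots,J$, choose $p_j\in\mathcal P_i$ maximizing $\sigma(p)+\omega_t\rho_t(p,\mathbf y_{j-1})$. If $\rho_t(p_j,\mathbf y_{j-1})>0$, *accept* step $j$ and set $\mathbf y_j=\mathbf y_{j-1}+\mathbf 1_{p_j}/J$. Otherwise set $\mathbf y_j=\mathbf y_{j-1}$. Let $\mathbf v_t=\mathbf y_J$.
> 2. Toss an independent coin $b_t\in\{0,1\}$ of mean $\theta$. Add $b_t\omega_t\rho_t(p,\mathbf v_t)$ to each $\sigma(p)$, and set $\mathbf z_t=\mathbf z_{t-1}+b_t\mathbf v_t$.
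> 3. Independently draw at most one policy, taking $p$ with probability $v_{t,p}$. Add $1/r$ to its coordinate in the local copy of $\mathbf x(t-1)$.
> 4. Run $d$ rounds of coordinatewise maximum consensus, sending only nonzero coordinates. Call the result $\mathbf x(t)$.
>
> Finally, independently select at most one policy, taking $p\in\mathcal P_i$ with probability $x_p(r)$.

Only its owner raises a coordinate, so step 4 gives every agent the vector $\mathbf x(t-1)$ plus all the new increments.

Let $\delta_t=H(\mathbf x(t))-H(\mathbf x(t-1))$, and define

$$\bar\rho_t=\frac1J\sum_{j=1}^J\rho_t(p_j,\mathbf y_{j-1}),\qquad \Gamma_t=R_{t-1}(\mathbf z_{t-1})-R_t(\mathbf z_{t-1})\ge0.$$

The first lemma says that $\mathbf v_t$ retains its reward after everyone has moved, except for a loss charged to the reference vector.

**Lemma 5.4.** *If $r\ge4$, then for every agent*

$$\mathbf w_t\cdot\mathbf v_t\ge\Big(1-\frac2r\Big)\bar\rho_t-\Gamma_t-\frac{2\delta_t}{N},\qquad \mathbb E\sum_{t=1}^r\Gamma_t\le\theta K\,\mathbb E\sum_{t=1}^r\mathbf w_t\cdot\mathbf v_t.$$

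Fix an optimal solution $\{o_1,\dots,o_N\}$ with $o_i\in\mathcal P_i$. Let $\tau_i=\Delta_f(o_i|\{o_1,\dots,o_{i-1}\})$, so that $\sum_i\tau_i=\mathrm{OPT}$. The second lemma compares the rewards with this solution. It uses the "be the leader" argument [18], with updates at random times as in label-efficient prediction [19].

**Lemma 5.5.** *For every agent $i$,*

$$\mathbb E\sum_{t=1}^r\omega_t\bar\rho_t\ \ge\ \mathbb E\sum_{t=1}^r\omega_t\min\{\tau_i,w_{t-1,o_i}\}-\frac{2K}{\theta}\,\tau_i\Big(1+\ln\frac{\mathrm{OPT}}{\tau_i}\Big),$$

*where the last term is zero if $\tau_i=0$.*

Frequent updates are costly in Lemma 5.4, and rare updates are costly in Lemma 5.5. Our choice of $\theta$ balances the two.

**Theorem 5.2 (Upper bound).** *Let $\mathcal G$ have $N$ nodes and diameter $d$, and let $r=\lfloor T/d\rfloor\ge1$. Algorithm 1 is a $T$-round protocol with budget $r$, and on every instance*

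$$\mathbb E[f(\bar{\mathcal P})]\ge\Big(1-\frac1e-5\lceil\log_2(Nr)\rceil\sqrt{\frac{1+\ln N}{r}}\Big)\mathrm{OPT}.$$

**Remark 5.1 (Sampled gradients).** Algorithm 1 uses exact expectations, as the model allows. With sampled gradients it uses a number of oracle calls and arithmetic operations polynomial in $n$ and $T$, and its guarantee decreases by at most $4/r$. This is proved in Appendix A.

### 5.3 How far the optimality gap can be improved

For long horizons, the agents can afford to move one at a time. The next bound is a direct implementation of the Poisson process of [15].

**Proposition 5.1.** *If $r=\lfloor T/d\rfloor\ge1$, then $\mathrm{gap}(N,d,T)\le2e^{-r/(4N)}$.*

**Corollary 5.1.** *For the protocols of Section 4, the following hold with absolute implied constants.*

*(a) If $N\ge400(T+d)$, then $\mathrm{gap}(N,d,T)\ge\frac1{100}\sqrt{d/(T+d)}$. If $d\le T\le N/800$, then*

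$$\frac1{150}\sqrt{\frac dT}\ \le\ \mathrm{gap}(N,d,T)\ \le\ O(\log^{3/2}N)\sqrt{\frac dT}.$$

*(b) Let $0<\varepsilon\le1/2$. The bound $\mathrm{gap}(N,d,T)\le\varepsilon$ requires*

$$T+d\ge\min\{10^{-4}d/\varepsilon^2,\ N/400\},$$

*and it holds for some $T=O\big(d\min\{\varepsilon^{-2}\log^3(N/\varepsilon),\ N\log(1/\varepsilon)\}\big)$.*

*(c) Let $C(N,d)$ be the least $C$ such that $\mathrm{gap}(N,d,T)\le C/T$ for all $T\ge1$. If $N\ge1600d$, then*

$$\frac{\sqrt{Nd}}{4000}\ \le\ C(N,d)\ \le\ O\big(d\sqrt N\log^2N\big).$$

## 6 Numerical Example

Consider $1600$ agents on the complete graph with $T=3$. We take $r=4$, so $\ell=1/16$ and $\gamma=1/800$. By the estimates in the proof of Lemma 5.3, the top policies together are worth at least $1-9\gamma=0.98875$. A feasible set without top policies is worth at most $1-e^{-0.9625}<0.6181$.

For random chains, the proof of Theorem 5.1 shows that a protocol selects some top policy with probability at most $1/1600$. Its ratio is therefore below $0.626$, whereas $1-1/e>0.632$. No finite increase of the budget changes this number.

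## 7 Conclusion

For guarantees that hold for policy sets of every size under bounded disclosure, the worst-case gap after $T$ rounds is $\sqrt{d/T}$ up to logarithmic factors, provided that $d\le T\le N/800$. A rate of $1/T$ must therefore carry a coefficient that is polynomial in $N$. For bounded diameter, the best coefficient is $\sqrt N$ up to logarithmic factors.

For growing diameter, our bounds on this coefficient differ by a further factor of $\sqrt d$. Closing that difference, and finding the rate for small policy sets or coverage utilities, are left for future work.

## Appendix A: Proof of the Results in Section 5

**Proof of Lemma 5.1.** Clearly $f(\emptyset)=0$. Regard $U$ as a function of real variables $m_{it}\ge0$ with $m_{i,r+1}\le1$, and put $\Phi=1-e^{-U}$. A marginal gain of $f$ is the integral of a partial derivative of $\Phi$ over a unit segment in this domain. It therefore suffices to prove, for all coordinates $p=(i,t)$ and $q=(j,t')$, that

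$$\partial_pU\ge0,\qquad \partial_q\partial_pU\le\partial_pU\,\partial_qU.\tag{5}$$

Indeed, (5) gives $\partial_p\Phi\ge0$ and $\partial_q\partial_p\Phi\le0$.

The functions $\chi'$ and $\psi'$ are continuous and piecewise smooth. At their breakpoints we read $\partial_q\partial_p$ as a right derivative in $q$, using the corresponding one-sided values of $\chi''$ and $\psi''$. This is enough, because a continuous function with nonpositive right derivative is nonincreasing. Since $Y\le1$ and $1+\psi'=1/(1-\kappa)$, we have

$$0\le\chi'\le1,\qquad 0\le\chi''\le\beta,\qquad 1\le1+\psi'\le\frac1{8\gamma},\qquad 0\le\psi''\le(1+\psi')^2.\tag{6}$$

*First derivatives.* Call the coordinate $p$ top if $t=r+1$. For $s\le r$, put

$$\pi_{ps}=[s=t]\,e^{-\beta m_{is}},\qquad \nu_{is}=2\ell\,(1-e^{-\beta m_{is}}),\qquad \xi_p=[t=r+1]-\gamma m_{i,r+1}.$$

Then $\sum_s\pi_{ps}\le1$ and $0\le\nu_{is}\le2\ell$. If $p$ is top, all $\pi_{ps}$ vanish and $0\le\xi_p\le1$. Otherwise $-\gamma\le\xi_p\le0$. Using $\gamma/\beta=2\ell$, we get

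$$\partial_pW_s=a_i(\pi_{ps}-\nu_{is}),\qquad M\partial_pY=a_i\xi_p,$$

and hence

$$M\partial_pU=a_i\Big(1-\ell\sum_s\chi'(W_s)(\pi_{ps}-\nu_{is})+\psi'\xi_p\Big).$$

By (6) and $\ell\le1/8$,

$$M\partial_pU\ge\tfrac34a_i\ \text{ for every }p,\qquad M\partial_pU\ge a_i(1+\psi')\xi_p\ \text{ for top }p.\tag{7}$$

This proves the first half of (5).

*Second derivatives.* We have $M^2\partial_q\partial_pU=a_ia_j(E_1+E_2)+[i=j]\,ME_3$, where

$$E_1=-\ell M\sum_s\chi''(W_s)(\pi_{ps}-\nu_{is})(\pi_{qs}-\nu_{js}),\qquad E_2=\psi''\xi_p\xi_q,$$

$$E_3=-\gamma a_i-\ell\sum_s\chi'(W_s)\,\partial_q\partial_pW_s+\psi'M\,\partial_q\partial_pY.$$

For $i=j$, direct differentiation gives

$$\partial_q\partial_pW_s=a_i\big(\gamma\nu_{is}-\gamma\pi_{ps}-\gamma\pi_{qs}-\beta[s=t']\pi_{ps}\big),$$

$$M\partial_q\partial_pY=-\gamma a_i\big(\xi_p+[t'=r+1]\big)\le\gamma^2a_i.$$

Since $\ell\beta=\gamma/2$, it follows that

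$$E_3\le\gamma a_i\big(-1+2\ell+\tfrac12+\gamma\psi'\big)\le\gamma a_i\big(-1+\tfrac14+\tfrac12+\tfrac18\big)<0.$$

It remains to bound $E_1+E_2$, for arbitrary $i$ and $j$.

If both coordinates are top, then $E_1\le0$ and $E_2\le(1+\psi')^2\xi_p\xi_q$. The second inequality of (7) now gives (5).

Otherwise $\xi_p\xi_q\le\gamma^2$, so $E_2\le1/64$ by (6). Dropping the nonpositive terms of $E_1$ gives

$$E_1\le\ell M\beta\sum_s(\pi_{ps}\nu_{js}+\pi_{qs}\nu_{is})\le4\ell^2M\beta=\tfrac14.$$

Thus $E_1+E_2<9/16$, and the first inequality of (7) gives (5). ∎

**Proof of Lemma 5.2.** For $t\le s\le r$, only agent $i$ contributes to $W_s$. Hence $W_s\le1/\beta$ and $\chi(W_s)=0$. Likewise $Y\le1/M\le8\gamma$, so $\psi(Y)=0$. The remaining terms of $U$ involve $m_{it},\dots,m_{i,r+1}$ only through $a_i$. ∎

**Proof of Lemma 5.3.** For the set of all top policies, every load is zero and $\kappa=e^{-\gamma}-8\gamma$. Since $(1-e^{-\gamma})/\gamma\ge e^{-\gamma}\ge\kappa$, we get $U\ge-\ln(1-\kappa)$. Therefore

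$$\mathrm{OPT}\ge\kappa\ge1-9\gamma=1-0.18\,\ell.$$

Now let $\mathcal S\in\mathcal I$ contain no top policy. By monotonicity, we may assume that it contains exactly one policy of each active agent. The first term of $U$ is at most $1$, and $Y=0$. Since $\gamma\le1/400$,

$$\sum_tW_t=Me^{-\gamma}\,\frac{1-e^{-\beta}}{\beta}\ge M(1-\gamma)(1-\beta/2)\ge0.99M.$$

Also $\chi(W)\ge W-3/(2\beta)=W-150$ for all $W\ge0$. Thus $\sum_t\chi(W_t)\ge0.99M-150r\ge0.6M$, and

$$f(\mathcal S)\le1-e^{-1+0.6\ell}\le1-1/e-0.22\,\ell.$$

The claim follows because $(1-1/e-0.1\ell)(1-0.18\ell)\ge1-1/e-0.214\,\ell$. ∎

**Proof of Theorem 5.1.** Make the given $M=400r$ agents active, and choose their chains independently and uniformly at random. The value $\mathrm{OPT}$ does not depend on this choice. By averaging, it suffices to fix the randomness of the protocol and bound the expected utility over the chains.

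*An ideal run.* Let stage $t$ consist of the times $(t-1)k,\dots,tk-1$. Since $T<rk$, the protocol ends by stage $r$. Let $f_t$ be the function (3) after all levels above $t$ have been relabeled as $t$. It depends only on the sets $\mathcal L_{i,s}$ with $s\le t$. In the *ideal run*, every query in stage $t$ is answered by $f_t$.

A policy is *released* when its owner first sends or selects it. Let $\mathcal E$ be the event that in the ideal run, for every $t$, each policy released by an active agent in stage $t$ has level at most $t$.

Condition on all the sets $\mathcal L_{i,s}$ with $s\le t$. They determine the ideal run through stage $t$. Each $\mathcal L_{i,t+1}$ is still a uniform subset of $\mathcal L_{i,t}$ of relative size $1/\Lambda$. So each policy released in stage $t$ has level above $t$ with conditional probability at most $1/\Lambda$. The active agents release at most $M(B+1)$ policies in total. Taking expectations and summing over the stages gives

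$$\mathbb P[\mathcal E^c]\le M(B+1)/\Lambda=1/M.$$

*On $\mathcal E$, the real and ideal runs coincide.* Suppose that they agree before a time $h$ in stage $t$. Then every agent knows the same policies at time $h$ in both runs.

An inactive agent knows only released policies of the active agents. These have level at most $t$, so $f=f_t$ on all its queries.

If an active agent $i$ knows a policy of another active agent, that policy was released by time $h-k$. It was therefore released in an earlier stage, and its level is at most $t-1$. By Lemma 5.2, $f=f_t$ on all queries of agent $i$.

All answers at time $h$ thus agree, and so do all messages and selections. The claim follows by induction.

*Conclusion.* On $\mathcal E$, the output contains no top policy. Lemma 5.3 gives

$$\frac{\mathbb E[f(\bar{\mathcal P})]}{\mathrm{OPT}}\le1-\frac1e-\frac1{80\sqrt r}+\frac1{400r}\le1-\frac1e-\frac1{100\sqrt r}.\qquad∎$$

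**Proof of Lemma 5.4.** Write $\mathbf z=\mathbf z_{t-1}$, $\mathbf v=\mathbf v_t$, $g=g_{t-1}$ and $R=R_{t-1}$. Let $I=g_{t-1}-g_t$. By Lemma B.1(i), $I$ is nondecreasing. Moreover $I(\mathbf 0)=0$, and

$$I(\mathbf y)=\delta_t-\big(H(\mathbf x(t)+\mathbf y)-H(\mathbf x(t-1)+\mathbf y)\big)\le\delta_t.$$

*Comparing consecutive scales.* Define $\phi(u)=\frac2uI(u\mathbf z+\frac u2\mathbf v)$ for $u>0$. Concavity along $\mathbf v$, first of $g_t$ and then of $g$, gives

$$\begin{aligned}2I(u\mathbf z+\tfrac u2\mathbf v)-I(u\mathbf z)-I(u\mathbf z+u\mathbf v)&\le2g(u\mathbf z+\tfrac u2\mathbf v)-g(u\mathbf z)-g(u\mathbf z+u\mathbf v)\\&\le u\,\mathbf v\cdot\nabla g(u\mathbf z)-\big(g(u\mathbf z+u\mathbf v)-g(u\mathbf z)\big).\end{aligned}$$

Also $I(u\mathbf z+u\mathbf v)\le I(2u\mathbf z+u\mathbf v)=u\,\phi(2u)$. Divide by $u$ and sum over $u=u_0,\dots,u_{K-1}$ to obtain

$$\phi(u_0)-\phi(u_K)\le\Gamma_t+D,\qquad D=\mathbf v\cdot\nabla R(\mathbf z)-\big(R(\mathbf z+\mathbf v)-R(\mathbf z)\big).\tag{8}$$

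*The extreme scales.* Since $u_K\ge N$, we have $\phi(u_K)\le2\delta_t/N$. At the other end, monotonicity of $I$, Lemma B.1(i)–(ii) and $\mathbf 1\cdot\mathbf v\le1$ give

$$\phi(u_0)\ge2r\,I\Big(\frac{\mathbf v}{2r}\Big)\ge\Big(1-\frac1{2r}\Big)\mathbf w_{t-1}\cdot\mathbf v-\mathbf w_t\cdot\mathbf v.$$

*The term $D$.* Let $P=\frac1J\sum_{j\text{ accepted}}c_t(p_j,\mathbf y_{j-1})\ge0$, so that

$$\bar\rho_t=\mathbf w_{t-1}\cdot\mathbf v-2P.\tag{9}$$

For an accepted step $j$, Lemma B.1(ii) gives

$$\begin{aligned}R(\mathbf z+\mathbf y_j)-R(\mathbf z+\mathbf y_{j-1})&=\sum_{k<K}\frac{1-e^{-u_k/J}}{u_k}\,(\partial_{p_j}g)\big(u_k(\mathbf z+\mathbf y_{j-1})\big)\\&\ge\frac1J\Big(\partial_{p_j}R(\mathbf z+\mathbf y_{j-1})-\frac{w_{t-1,p_j}}r\Big).\end{aligned}$$

Here we used $1-e^{-s}\ge s-s^2/2$ and $\sum_{k<K}u_k\le2N=2J/r$. Summing over the accepted steps yields $D\le P+\mathbf w_{t-1}\cdot\mathbf v/r$.

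Substituting these bounds into (8), we get

$$\mathbf w_t\cdot\mathbf v\ge\Big(1-\frac2r\Big)\mathbf w_{t-1}\cdot\mathbf v-P-\Gamma_t-\frac{2\delta_t}N.$$

The first claim follows from (9), since $2(1-2/r)\ge1$.

*The total charge.* As $R_0(\mathbf z_0)=0$ and $R_r(\mathbf z_r)\ge0$, telescoping and (4) give

$$\sum_t\Gamma_t\le\sum_t\big(R_t(\mathbf z_t)-R_t(\mathbf z_{t-1})\big)\le K\sum_tb_t\,\mathbf w_t\cdot\mathbf v_t.$$

The coin $b_t$ is independent of the pair $(\mathbf v_t,\mathbf x(t))$, which determines $\mathbf w_t\cdot\mathbf v_t$. Taking expectations proves the second claim. ∎

**Proof of Lemma 5.5.** Write $o=o_i$ and $\tau=\tau_i$. Since $\bar\rho_t\ge0$, we may assume $\tau>0$. Let $\sigma$ be the score at the start of phase $t$. For every $p$ and $j$,

$$\sigma(p)+\omega_t\rho_t(p,\mathbf v_t)\le\sigma(p)+\omega_t\rho_t(p,\mathbf y_{j-1})\le\max\sigma+\omega_t\rho_t(p_j,\mathbf y_{j-1}).$$

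Averaging over $j$ shows that the largest score rises by at most $b_t\omega_t\bar\rho_t$ in phase $t$. Comparing it with the final score of $o$, we get

$$\sum_tb_t\omega_t\bar\rho_t\ge\sum_tb_t\omega_t\rho_t(o,\mathbf v_t).\tag{10}$$

Let $\lambda_t=\min\{1,\tau/w_{t-1,o}\}$, with $\lambda_t=1$ if $w_{t-1,o}=0$. Since $(s)_+\ge\lambda_ts$ for every real $s$,

$$\rho_t(o,\mathbf v_t)\ge\min\{\tau,w_{t-1,o}\}-2\lambda_tc_t(o,\mathbf v_t).\tag{11}$$

Put $C_t=\partial_oR_t(\mathbf z_t)$. By (4), this sequence is nonnegative and nonincreasing, and

$$b_tc_t(o,\mathbf v_t)\le C_{t-1}-C_t,\qquad C_{t-1}\le Kw_{t-1,o}\le K\,\mathrm{OPT}.$$

In particular, $\lambda_t\le\min\{1,K\tau/s\}$ for $0<s\le C_{t-1}$. Hence

$$\sum_tb_t\lambda_tc_t(o,\mathbf v_t)\le\int_0^{K\,\mathrm{OPT}}\min\Big\{1,\frac{K\tau}s\Big\}\,ds=K\tau\Big(1+\ln\frac{\mathrm{OPT}}\tau\Big).$$

Combine this with (10), (11) and $\omega_t\le1$. The coin $b_t$ is independent of $\bar\rho_t$ and of $\mathbf w_{t-1}$, so taking expectations and dividing by $\theta$ proves the lemma. ∎

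**Proof of Theorem 5.2.** The algorithm uses $rd\le T$ rounds, and each agent discloses at most one policy per phase. The guarantee is trivial unless $5K\sqrt{(1+\ln N)/r}<1$. We may therefore assume that $r>25$, $K\ge5$ and $\theta^2=(1+\ln N)/r$.

Each agent has total mass at most $1$ in $\mathbf x(t)$. By Lemma B.1(iii), $Z_t=\mathrm{OPT}-\mathbb E[H(\mathbf x(t))]$ lies in $[0,\mathrm{OPT}]$, and $\sum_t\delta_t\le\mathrm{OPT}$.

*The gain in one phase.* By concavity, $\delta_t\ge(\mathbf x(t)-\mathbf x(t-1))\cdot\nabla H(\mathbf x(t))$. Let $\mathbf x^{-i}$ be $\mathbf x(t)$ without the increment of agent $i$ in phase $t$. Condition on the earlier phases and on the draws of the other agents. By Lemma B.1(ii), the expected contribution of agent $i$ to this inner product is

$$\frac{e^{-1/r}}r\,\mathbf v^i_t\cdot\nabla H(\mathbf x^{-i}).$$

Since $\mathbf x^{-i}\le\mathbf x(t)$, we always have $\mathbf v^i_t\cdot\nabla H(\mathbf x^{-i})\ge\mathbf v^i_t\cdot\mathbf w^i_t$. Thus

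$$A_t:=\sum_i\mathbb E[\mathbf w^i_t\cdot\mathbf v^i_t]\le re^{1/r}\,\mathbb E[\delta_t]\le(r+2)\,\mathbb E[\delta_t].$$

In particular, $\sum_tA_t\le2r\,\mathrm{OPT}$.

*Summing over agents and phases.* The entropy of a distribution on $N$ points is at most $\ln N$, so $\sum_i\tau_i\ln(\mathrm{OPT}/\tau_i)\le\mathrm{OPT}\ln N$. Lemmas 5.4, 5.5 and B.1(iv) now give

$$\begin{aligned}r\sum_t\omega_t\mathbb E[\delta_t]+2\,\mathrm{OPT}&\ge\sum_t\omega_tA_t\\&\ge\Big(1-\frac2r\Big)\sum_t\omega_tZ_{t-1}-\Big(\frac{2K(1+\ln N)}\theta+2\theta Kr+2\Big)\mathrm{OPT}.\end{aligned}$$

Use $\frac2r\sum_t\omega_tZ_{t-1}\le2\,\mathrm{OPT}$ and divide by $r$ to obtain

$$\sum_t\omega_t\Big(\mathbb E[\delta_t]-\frac{Z_{t-1}}r\Big)\ge-\Big(4K\theta+\frac6r\Big)\mathrm{OPT}\ge-5K\theta\,\mathrm{OPT}.$$

The term of index $t$ on the left equals $\omega_{t-1}Z_{t-1}-\omega_tZ_t$. The sum is therefore $(1-1/r)^r\,\mathrm{OPT}-Z_r$, and $Z_r\le(1/e+5K\theta)\,\mathrm{OPT}$. Lemma B.1(iii) completes the proof. ∎

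**Proof of Remark 5.1.** Estimate each quantity $w_{t-1,p}-2c_t(p,\mathbf y)$ from fresh samples, using (4) and Lemma B.1(i). Let $\zeta$ be the largest estimation error of a given agent in a given phase. It is determined before the coin and the draw of that phase.

Define $\bar\rho_t$ by (9), with the exact values on the right. The proof of Lemma 5.4 is unchanged. In the proof of Lemma 5.5, the largest score now rises by at most $b_t\omega_t(\bar\rho_t+3\zeta)$, and the score of $o$ rises by at least $b_t\omega_t(\rho_t(o,\mathbf v_t)-\zeta)$. The final bound thus loses at most $\frac4r\mathbb E[\zeta]$ per agent and phase.

An agent computes at most $(J+1)n$ estimates per phase, and each sample has absolute value at most $(2K+1)\,\mathrm{OPT}$. By Hoeffding's inequality and a union bound, $O(K^2N^2r^2\log(nJ))$ samples per estimate ensure $\mathbb E[\zeta]\le\mathrm{OPT}/(Nr)$. The total loss is then at most $4\,\mathrm{OPT}/r$. ∎

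**Proof of Proposition 5.1.** For problem (1), Theorem 1.1 of [15] reads as follows. Start from any set $\mathcal S$ with one policy per agent, and run a Poisson process of rate $N/s$ on $s\in[\eta,1]$, where $0<\eta\le1$. At an event at time $s$, a uniformly random agent $i$ replaces its policy by a maximizer of $\partial_pF(s\sum_{q\in\mathcal S}\mathbf 1_q)$ over $p\in\mathcal P_i$. The final set then has expected value at least $(1-\eta)(1-1/e)\,\mathrm{OPT}$.

Take $\eta=e^{-r/(4N)}$, and draw the schedule from the shared randomness. Before each event, spend $d$ rounds making the current set known to all agents. Stop after at most $r$ events. This is a $T$-round protocol with budget $r$.

The number $X$ of scheduled events is Poisson with mean $r/4$. Hence

$$\mathbb P[X>r]\le2^{-r}\,\mathbb E[2^X]=2^{-r}e^{r/4}\le\eta.$$

Stopping early therefore costs at most $\eta\,\mathrm{OPT}$, and the ratio is at least $1-1/e-2\eta$. ∎

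**Proof of Corollary 5.1.** (a) Put $r=\lfloor T/d\rfloor+1$ and $M=400r$. Then $T<rd\le T+d$ and $Md\le N$.

For even $d$, attach $M$ paths of length $d/2$ to a hub, and attach the remaining nodes to the hub as leaves. For odd $d$, take a clique on $N-M(d-1)/2$ nodes and attach paths of length $(d-1)/2$ to $M$ of them. In both cases the graph has $N$ nodes and diameter $d$, and the $M$ path ends are at pairwise distance $d$.

Theorem 5.1 with $k=d$ gives the lower bounds. Theorem 5.2 gives the upper bound.

(b) If $T+d\le N/400$, then (a) forces $T+d\ge10^{-4}d/\varepsilon^2$. The sufficient bound follows from Theorem 5.2 and Proposition 5.1.

(c) For the lower bound, take $T=\lfloor N/400\rfloor-d$. Then $T\ge N/400-2d\ge N/800$, and (a) gives

$$T\cdot\mathrm{gap}(N,d,T)\ge\frac N{800}\cdot\frac1{100}\sqrt{\frac{400d}N}=\frac{\sqrt{Nd}}{4000}.$$

For the upper bound, $T\cdot\mathrm{gap}\le d$ when $T<d$. Otherwise let $r=\lfloor T/d\rfloor$, so that $T\le2rd$. If $r\le4N\ln N$, Theorem 5.2 gives $r\cdot\mathrm{gap}=O(\sqrt N\log^2N)$. If $r>4N\ln N$, Proposition 5.1 gives $r\cdot\mathrm{gap}\le2re^{-r/(4N)}\le8\ln N$. ∎

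## Appendix B: Auxiliary Results

The following facts are standard or are small variations of standard ones. Part (iii) is the rounding argument used in [5].

**Lemma B.1.** *Let $\mathbf x,\mathbf y\ge\mathbf 0$ and $s\ge0$.*

*(i) $\partial_pH(\mathbf x)=\mathbb E[\Delta_f(p|\mathcal Q_{\mathbf x})]$. Hence $0\le\partial_pH(\mathbf x+\mathbf y)\le\partial_pH(\mathbf x)\le f(\{p\})\le\mathrm{OPT}$.*

*(ii) $\nabla H(\mathbf x+\mathbf y)\ge e^{-\mathbf 1\cdot\mathbf y}\,\nabla H(\mathbf x)$ and $\partial_pH(\mathbf x+s\mathbf 1_p)=e^{-s}\,\partial_pH(\mathbf x)$.*

*(iii) Suppose that $\sum_{p\in\mathcal P_i}x_p\le1$ for every $i$. Let each agent independently select at most one policy, taking $p$ with probability $x_p$. Then $H(\mathbf x)\le\mathbb E[f(\bar{\mathcal P})]\le\mathrm{OPT}$.*

*(iv) $\sum_i\min\{\tau_i,\partial_{o_i}H(\mathbf x)\}\ge\mathrm{OPT}-H(\mathbf x)$.*

**Proof.** (i) Differentiation gives

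$$\partial_pH(\mathbf x)=e^{-x_p}\,\mathbb E[f(\mathcal Q_{\mathbf x}\cup\{p\})-f(\mathcal Q_{\mathbf x}\setminus\{p\})],$$

and $e^{-x_p}$ is the probability that $p\notin\mathcal Q_{\mathbf x}$. This proves the identity. The set $\mathcal Q_{\mathbf x+\mathbf y}$ is distributed as the union of independent sets $\mathcal Q_{\mathbf x}$ and $\mathcal Q_{\mathbf y}$, so the inequalities follow from monotonicity and submodularity.

(ii) In this union, $\mathcal Q_{\mathbf y}$ is empty with probability $e^{-\mathbf 1\cdot\mathbf y}$, which gives the inequality. If $\mathbf y=s\mathbf 1_p$ and $\mathcal Q_{\mathbf y}$ is nonempty, the marginal gain of $p$ is zero, which gives the equality.

(iii) For any fixed set $\mathcal S$ of policies of the other agents, submodularity gives

$$\mathbb E\big[f(\mathcal S\cup(\mathcal Q_{\mathbf x}\cap\mathcal P_i))\big]\le f(\mathcal S)+\sum_{p\in\mathcal P_i}x_p\,\Delta_f(p|\mathcal S).$$

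The right side is the expected value when agent $i$ makes its single selection. Apply this replacement to one agent at a time.

(iv) Let $\mathcal O_i=\{o_1,\dots,o_i\}$. By monotonicity,

$$\mathrm{OPT}-H(\mathbf x)\le\sum_i\mathbb E\big[\Delta_f(o_i|\mathcal Q_{\mathbf x}\cup\mathcal O_{i-1})\big].$$

By submodularity and (i), the term of index $i$ is at most both $\tau_i$ and $\partial_{o_i}H(\mathbf x)$. ∎
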